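# Mediation Analysis Without Sequential Ignorability or a Valid Instrument: Sharp Bounds and Optimal Rates When the Variance of Individual Effects Is Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-by-assignment interactions are valid instruments for a confounded mediator if they predict the mediator, the covariates do not modify the effects, and subjects do not select on their gains. We determine what a randomized trial reveals when all three conditions are replaced by a bound $\sigma^2$ on the variance of the individual direct and mediator effects. The mediator is bounded, the covariates take finitely many values, and mediator–outcome confounding is unrestricted. First, we find the sharp identified set for the average effects. Second, given bounds on the moments of the outcome and on the average mediator effect, we construct a confidence set that is valid at every sample size $N$. For a mediator with finitely many values, its expected length is minimax up to constants, uniformly over first stages, $N$ and $\sigma\le1$. That length is $\min_k\{(\sigma+N^{-1/2})/s_k\}^{1/k}$, capped at one. Here $s_1$ is the strength of the usual interaction and $s_k$ is the effect of treatment on the $k$th central moment of the mediator. The set can therefore shrink when there is no interaction at all, although it need not be an interval. Third, near a constant-effects law with a continuous outcome, the sharp bounds agree to first order with those of the best instrument that interacts assignment with the *unobserved* baseline outcome, provided that this interaction is nonzero.

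Keywords: Causal Inference, Instrumental Variables, Mediation Analysis, Minimax Rates, Sensitivity Analysis.

## 1. Introduction

A trial that finds a benefit leaves open which part of the intervention produced it. In the PROSPECT study (Bruce et al., 2004), a depression specialist improved the outcomes of elderly primary care patients and also increased their use of antidepressants. One would like to know how much of the improvement is due to the drugs. The regression method of Baron and Kenny (1986) answers this under sequential ignorability, which excludes unmeasured common causes of drug use and later depression. Randomizing the intervention does not exclude such causes.

Ten Have et al. (2007), Dunn and Bentall (2007) and Albert (2008) instead use interactions between baseline covariates and assignment as instruments for the mediator, in models with constant effects. Small (2011) allowed the effects to vary and gave three conditions for consistency. The interaction must predict the mediator, the covariates must not modify the average effects, and a subject's mediator level must be independent of his or her gain from it. Small also gave a sensitivity analysis for linear departures from the second condition. In PROSPECT, modifications of one point on the outcome scale moved the estimated mediator effect from $-2.87$ to $5.33$. Later work develops the method under related restrictions on effect heterogeneity (Zheng and Zhou, 2015; Fu, 2024; Faleh, Morelli and Brandt, 2026).

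This leaves a basic question. If effects vary in a way that violates these conditions, and the interaction is weak or absent, how well can any method do? We answer it for a bounded mediator and finitely many covariate strata. Our identifying assumption, besides randomization, is a bound $\sigma^2$ on the variance of the individual effects. There are three contributions.

First, Theorem 1 gives the exact set of average effects compatible with the data, in terms of an optimal transport problem.

Second, Theorem 2 treats inference when the outcome's moments and the average mediator effect are bounded. For a mediator with finitely many values, it gives the minimax length of a confidence set, up to constants, for every first stage. The usual relevance condition turns out to be the first member of a hierarchy. Suppose, for example, that treatment changes the prevalence of a binary mediator without determining it. Then the mediator effect can be confined to three intervals with length of order $(\sigma+N^{-1/2})^{1/3}$, even with no covariates. The exponent cannot be improved in general.

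Third, Theorem 3 gives the exact limiting shape of the sharp bounds near a constant-effects law with a continuous outcome. It applies whenever the effect of treatment on the mediator varies with the covariates or with the unobserved baseline outcome. In that case the confounder supplies an instrument of its own.

Several ingredients have precedents. With constant effects, it is well known that independence gives more estimating equations than zero correlation does (Robins, 1994; Brown and Wegkamp, 2002; Saengkyongam et al., 2022). Rigobon (2003), Lewbel (2012) and, for mediation, Sun and Ye (2023) obtain identification from changes in variance. These methods need constant effects or exact restrictions on how effects and errors covary. We allow the individual effects to depend on everything, and we prove matching lower bounds.

Heckman, Smith and Clements (1997) bound the variance of a total effect by pairing the arms, and Kwon and Roth (2024) use restrictions across the arms to test for full mediation. The sensitivity analyses of Imai, Keele and Yamamoto (2010), Ding and VanderWeele (2016) and Ohnishi and Li (2026) limit the confounding, which we leave free. Armstrong and Kolesár (2021) give optimal inference for a given set of approximately valid, identifying moment conditions. Our lower bounds cover all procedures, including at laws where first-order identification fails.

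Sections 2 and 3 give the notation and the model. Section 4 reviews the instrumental variables approach. Section 5 derives the identified set and the minimax rates. Section 6 develops the sensitivity analysis, and Section 7 discusses limitations.

## 2. Setup and Notation

We observe $N$ independent copies of $(R,X,M,Y)$, with law $P$ and $EY^2<\infty$. The assignment $R$ is binary. The baseline covariate $X$ takes finitely many values, called strata. The mediator $M$ takes values in a closed subset of $[0,1]$ that contains 0 and 1. We call the law of $(R,X,M)$ the *first stage*.

Subject $i$ has potential mediators $M_i^{(r)}$ and potential outcomes $Y_i^{(r,m)}$. We write $Y_i^{(r)}=Y_i^{(r,M_i^{(r)})}$, so that $M_i=M_i^{(R_i)}$ and $Y_i=Y_i^{(R_i)}$. A *population* is a joint law of $X$ and the potential variables. Given $X$, assignment is independent of the potential variables, and both arms have positive probability. Let

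$$\Delta M=M^{(1)}-M^{(0)},\qquad \Delta Y=Y^{(1)}-Y^{(0)},$$

$$\pi(x)=E(\Delta M\mid X=x),\qquad \bar\pi=E\Delta M,\qquad \tau=E\Delta Y .$$

The last three quantities are determined by $P$.

A *pairing* is any joint law of $(X,M^{(0)},Y^{(0)},M^{(1)},Y^{(1)})$ with two properties: $X$ has its law under $P$, and given $X=x$, the pair $(M^{(r)},Y^{(r)})$ has the law of $(M,Y)$ given $R=r,X=x$.

## 3. Model

Small's model is

$$Y_i^{(r,m)}=Y_i^{(0,0)}+\theta_{R_i}r+\theta_{M_i}m. \tag{1}$$

We can dispense with its linearity. Define $\theta_{R_i}=Y_i^{(1,M_i^{(0)})}-Y_i^{(0)}$, the subject's natural direct effect. Define $\theta_{M_i}$ as the slope of the chord of $m\mapsto Y_i^{(1,m)}$ between $M_i^{(0)}$ and $M_i^{(1)}$, or between 0 and 1 if these coincide. The definitions agree with (1) when (1) holds, and in every population

$$\Delta Y_i=\theta_{R_i}+\theta_{M_i}\Delta M_i. \tag{2}$$

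Conversely, any pairing together with variables $\theta_{R_i},\theta_{M_i}$ satisfying (2) comes from a population that obeys (1). It suffices to put $Y_i^{(0,0)}=Y_i^{(0)}-\theta_{M_i}M_i^{(0)}$. All our results, including the lower bounds, therefore hold both with and without (1).

Write $\theta_i=(\theta_{R_i},\theta_{M_i})$ and $\theta=E\theta_i=(\theta_R,\theta_M)$. The average natural direct effect is $\theta_R$, and the average natural indirect effect is $\tau-\theta_R$. Our assumption is

**(H)** $\quad\operatorname{Var}(\theta_{R_i})+\operatorname{Var}(\theta_{M_i})\le\sigma^2$.

The effects may depend in any way on $X$, on the potential mediators and on the baseline outcome. Nothing is assumed about confounding. The case $\sigma=0$ contains the rank preserving model of Ten Have et al. (2007).

Let $\Theta_P(\sigma)$ be the set of values of $\theta$ in populations that satisfy (H) and generate $P$. By (2), every such value obeys

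$$|\tau-\theta_R-\theta_M\bar\pi|=|\operatorname{Cov}(\theta_{M_i},\Delta M)|\le\sigma. \tag{3}$$

Some assumption like (H) is needed. With no bound on $\sigma$, any constant $b$ can serve as the mediator effect, with $\theta_{R_i}=\Delta Y_i-b\Delta M_i$.

## 4. Review of the Instrumental Variables Approach

The conditions of Small (2011) are, in our notation:

- **(IV-A1)** $\pi(x)$ is not constant.
- **(IV-A2)** $E(\theta_i\mid X)=\theta$.
- **(IV-A3)** $M_i$ is independent of $\theta_{M_i}$ given $R_i$ and $X_i$.

An interaction instrument corresponds to a weight $w=w(X)$ with $Ew=0$ and $E(w\Delta M)=1$. Such a weight exists exactly when (IV-A1) holds. The resulting estimand for $\theta_M$ is $E(w\Delta Y)$, and (2) gives

$$E(w\Delta Y)-\theta_M=\operatorname{Cov}(w,\theta_{R_i})+\operatorname{Cov}(w\Delta M,\theta_{M_i}).$$

Both covariances vanish under (IV-A2) and (IV-A3). Under (H) alone, the Cauchy–Schwarz inequality gives

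$$|E(w\Delta Y)-\theta_M|\le\sigma\{\operatorname{Var}(w)+\operatorname{Var}(w\Delta M)\}^{1/2}. \tag{4}$$

This bound diverges as the interaction weakens. When $\pi(x)$ is constant, the stratum means do not restrict $\theta_M$ at all. The next section shows what the rest of the distribution adds.

## 5. Identification and Inference Under Bounded Heterogeneity

### 5.1 The identified set

For $\vartheta=(a,b)$ define

$$T(\vartheta)=\inf_{\text{pairings}}E\,\frac{(\Delta Y-a-b\Delta M)^2}{1+(\Delta M)^2},\qquad h(\theta)=\sup_{\vartheta\in\mathbb R^2}\{T(\vartheta)-|\vartheta-\theta|^2\}.$$

Computing $T$ requires one optimal transport problem in each stratum. For an empirical distribution this is a linear program.

**Theorem 1.** Among populations that generate $P$ and have average effects $\theta$, the least value of $\operatorname{Var}(\theta_{R_i})+\operatorname{Var}(\theta_{M_i})$ is $h(\theta)$. It is attained whenever it is finite. Hence

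$$\Theta_P(\sigma)=\{\theta:h(\theta)\le\sigma^2\}.$$

**Proof.** Let $\mathcal Q$ be the set of joint laws of a pairing and a square integrable $\theta_i$ satisfying (2). This set is convex, and it is nonempty because we may take $\theta_i=(\Delta Y_i,0)$. Put

$$g(\theta)=\inf\{E_Q|\theta_i|^2:\ Q\in\mathcal Q,\ E_Q\theta_i=\theta\},$$

which is a convex function.

A sequence in $\mathcal Q$ with $E|\theta_i|^2$ bounded is tight. A weak limit has the required marginals, and it satisfies (2) because (2) defines a closed set. The means of $\theta_i$ converge by uniform integrability, and the second moment cannot increase in the limit. Thus $g$ is lower semicontinuous, and its infimum is attained when finite.

For given $(\Delta M,\Delta Y)$, equation (2) confines $\theta_i$ to a line. The squared distance from $\vartheta$ to this line is the integrand in $T$. Taking $\theta_i$ to be the nearest point shows that $\inf_{\mathcal Q}E|\theta_i-\vartheta|^2=T(\vartheta)$. Therefore

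$$\sup_\theta\{2\vartheta^T\theta-g(\theta)\}=|\vartheta|^2-T(\vartheta).$$

By the Fenchel–Moreau theorem,

$$g(\theta)=\sup_\vartheta\{2\vartheta^T\theta-|\vartheta|^2+T(\vartheta)\}.$$

Subtracting $|\theta|^2$ from both sides gives the result. $\Box$

### 5.2 Minimax length of confidence sets

Fix an integer $J\ge1$, a number $c_0>0$ and a level $\alpha\in(0,1)$. Let $\mathcal P$ be the class of laws such that, for all $r$ and $x$,

$$P(R=r,X=x)\ge c_0,\qquad E(Y^{2J}\mid R=r,X=x)\le1.$$

We also suppose that $|\theta_M|\le1$, and write $\Theta'_P(\sigma)$ for the corresponding part of $\Theta_P(\sigma)$. Other known bounds can be reduced to these by changing the unit of the outcome. In this subsection, $c$ and $C$ are positive constants that depend only on $J,c_0,\alpha$ and may change from line to line.

Let $m_k$ denote the $k$th central moment. We measure the first stage by

$$s_1=\max_x|\pi(x)-\bar\pi|,$$

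$$s_k=\max_x|m_k(M\mid R=1,X=x)-m_k(M\mid R=0,X=x)|\qquad(k\ge2).$$

Condition (IV-A1) says that $s_1>0$. Omitting any term with $s_k=0$, put

$$\rho(\delta)=\min\Big\{1,\ \min_{1\le k\le J}(\delta/s_k)^{1/k}\Big\}.$$

To construct the confidence set, let $1_{rx}$ be the indicator of the cell $R=r,X=x$. Let $F_{rx}(m,y)=E\{1_{rx}1(M\le m,Y\le y)\}$, and let $\Phi$ be the standard normal law. Define

$$d(P,P')^2=\sum_{r,x}\Big[\sum_{k+l\le J}\{(E_P-E_{P'})(1_{rx}M^kY^l)\}^2+\iint(F_{rx}-F'_{rx})^2\,d\Phi\,d\Phi\Big],$$

where $k,l\ge0$. Put $A=1+(J+1)(J+2)/2$ and $z_N=\{A/(\alpha N)\}^{1/2}$. With $\hat P$ the empirical law, set

$$\hat C=\bigcup\{\Theta'_{P'}(\sigma):\ P'\in\mathcal P,\ d(P',\hat P)\le z_N\}.$$

Let $\hat C_M$ be its projection on the $\theta_M$ axis. By length we mean Lebesgue measure.

Call a jointly measurable confidence set for $\theta_M$ *honest* if, for every $P\in\mathcal P$ and $(a,b)\in\Theta'_P(\sigma)$, it contains $b$ with probability at least $1-\alpha$.

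**Theorem 2.** Let $0\le\sigma\le1$, $N\ge1$ and $\delta=\sigma+N^{-1/2}$.

(a) For every $P\in\mathcal P$, the set $\hat C$ contains $\Theta'_P(\sigma)$ with probability at least $1-\alpha$. It lies in any given open set containing $\Theta'_P(\sigma)$ with probability tending to one as $N\to\infty$.

(b) For every $P\in\mathcal P$, the expected length of $\hat C_M$ is at most $C\rho(\delta)$. With probability at least $1-\alpha$, it is covered by at most $J$ intervals of length $C\rho(\delta)$.

(c) For every first stage allowed by $\mathcal P$, there is a $P\in\mathcal P$ with that first stage, generated by zero effects, at which every honest set has expected length at least

$$c\min\{\rho(\delta),\ \delta^{1/(J+1)}\}.$$

If $M$ takes at most $(J+1)/2$ values, the lower bound is $c\rho(\delta)$.

(d) The length bounds in (b) and (c) also hold for the projection of the identified set $\Theta'_P(\sigma)$, with $\delta=\sigma$.

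**Proof of (a).** Summing the variances of the sample means gives $E\,d(\hat P,P)^2\le A/N$. By Markov's inequality, $d(\hat P,P)\le z_N$ with probability at least $1-\alpha$. On that event $P$ is one of the laws in the union, which proves coverage.

For the second claim, suppose that $P_n\in\mathcal P$, $d(P_n,P)\to0$ and $\theta_n\in\Theta'_{P_n}(\sigma)$. The laws $P_n$ are tight, so they converge weakly to $P$. By (3), the $\theta_n$ are bounded. The compactness argument in the proof of Theorem 1 then shows that every limit point of $\theta_n$ lies in $\Theta'_P(\sigma)$.

It follows that any open set containing $\Theta'_P(\sigma)$ contains $\Theta'_{P'}(\sigma)$ for all $P'\in\mathcal P$ close enough to $P$. Since $z_N+d(\hat P,P)\to0$ in probability, the claim follows.

**Proof of (b).** Put $D=\sigma+z_N+d(\hat P,P)$, and let $(a,b)\in\hat C$. There is a population satisfying (H), with average effects $(a,b)$, that generates some $P'\in\mathcal P$ with $d(P',P)\le D$. In this population let $H^{(r)}=Y^{(r)}-bM^{(r)}$. By (2),

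$$H^{(1)}-H^{(0)}=a+\xi,\qquad \xi=(\theta_{R_i}-a)+(\theta_{M_i}-b)\Delta M. \tag{5}$$

Since $\xi^2\le2|\theta_i-(a,b)|^2$, we have $E(\xi^2\mid X=x)\le\sigma^2/c_0$.

Work within a stratum, and let $G_r$ be $H^{(r)}$ minus its mean. For $2\le k\le J$,

$$|EG_1^k-EG_0^k|\le k\|G_1-G_0\|_2\big(\|G_0^{k-1}\|_2+\|G_1^{k-1}\|_2\big)\le C\sigma .$$

The last step uses the moment bound and $|b|\le1$.

Now define, under the true law $P$,

$$p_{kx}(b)=m_k(Y-bM\mid R=1,X=x)-m_k(Y-bM\mid R=0,X=x).$$

Each central moment is a polynomial in $b$ and in the conditional mixed moments of order at most $k$. These mixed moments are bounded by one, and they differ by at most $CD$ between $P$ and $P'$. Hence $|p_{kx}(b)|\le CD$.

Suppose $s_k>0$, and take the stratum that attains $s_k$. There $p_{kx}$ is a polynomial of degree $k$ whose leading coefficient has modulus $s_k$, whatever the confounding. Factoring it shows that $b$ is within $(CD/s_k)^{1/k}$ of the real part of one of its $k$ roots. The roots depend only on $P$.

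For $k=1$, choose strata with $|\pi(x)-\pi(x')|\ge s_1$. By (5), under $P'$ the difference between arms in the mean of $Y-bM$ is within $C\sigma$ of $a$ in each stratum. Subtract the two differences and pass from $P'$ to $P$. This gives an affine function of $b$, with slope at least $s_1$ in modulus, whose value is at most $CD$ in modulus.

Taking the best $k$, or else the interval $[-1,1]$, we can cover $\hat C_M$ by at most $J$ intervals of length $C\rho(D)$. Since $D\ge\delta$, we have $\rho(D)\le(D/\delta)\rho(\delta)$. Finally, $ED\le C\delta$, and $D\le C\delta$ with probability at least $1-\alpha$. This proves (b).

**Proof of (c).** Let $P$ have the given first stage, with $Y$ independent of $(R,X,M)$. Give $Y$ a centered logistic distribution $F$, with density $f$, scaled so that $EY^{2J}=1/2$. This law is generated by zero effects. For $|z|\le4$ and $1\le l\le J+2$,

$$|F^{(l)}(y+z)|\le Cf(y),\qquad f(y+z)\ge cf(y). \tag{6}$$

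Fix $|b|\le1$, and put $a=-b\bar\pi$ and $H=Y-aR-bM$. Fix a stratum $x$, and let $F_r$ and $f_r$ be the distribution function and density of $H$ in arm $r$. Then

$$F_1(y)-F_0(y)=\int F(y+bz)\,d\mu(z),$$

and the same holds for the densities. Here $\mu$ is the law of $M-\bar\pi$ in the treated cell minus the law of $M$ in the control cell. It has total mass zero and is supported in $[-1,2]$.

The means of these two laws differ by at most $s_1$, and their $k$th central moments differ by at most $s_k$. So for every polynomial $p$ of degree $l\le J$ with coefficients bounded by $C$,

$$\Big|\int p\,d\mu\Big|\le C\max_{1\le k\le l}s_k. \tag{7}$$

By (6), the $l$th derivatives of $z\mapsto F(y+bz)$ and $z\mapsto f(y+bz)$ are at most $C|b|^lf(y)$ in modulus on $[-1,2]$. Taylor expansion to degree $J$, together with (7), gives

$$|F_1(y)-F_0(y)|+|f_1(y)-f_0(y)|\le C\omega(b)f(y), \tag{8}$$

where

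$$\omega(b)=\max_{k\le J}s_k|b|^k+|b|^{J+1}.$$

If $M$ takes at most $(J+1)/2$ values, then $\mu$ has at most $J+1$ atoms. In that case we replace the Taylor polynomial by the Newton interpolating polynomial at these atoms, as in the moment comparisons of Wu and Yang (2020). The divided difference of order $l$ is at most $C|b|^lf(y)$ in modulus, and there is no remainder. So (8) holds with the term $|b|^{J+1}$ removed from $\omega$.

Suppose that $\omega(b)\le c_1\delta$, where $c_1$ is a sufficiently small constant. We show that every honest set contains $b$ with $P$-probability at least $(1-\alpha)/2$. There are two cases.

*Case 1: $\sigma\ge N^{-1/2}$.* By (6) and (8),

$$F_0\{y-C\omega(b)\}\le F_1(y)\le F_0\{y+C\omega(b)\}.$$

In each stratum, draw $H_0\sim F_0$ and $H_1\sim F_1$ at the same uniform quantile. Then $|H_1-H_0|\le C\omega(b)$. Draw $M^{(r)}$ from its conditional law given $H=H_r$ in that cell, and put $Y^{(r)}=H_r+ar+bM^{(r)}$. This is a pairing for $P$.

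Equation (2) holds with $\theta_{M_i}=b$ and $\theta_{R_i}=a+H_1-H_0$. Also $E(H_1-H_0)=-bE\{\pi(X)-\bar\pi\}=0$. The effects thus have mean $(a,b)$ and total variance at most $C\omega(b)^2\le\sigma^2$. So $(a,b)\in\Theta'_P(\sigma)$, and honesty applies at $P$.

*Case 2: $\sigma<N^{-1/2}$.* Define $P_b$ by reweighting $P$ in each treated cell by $f_0(H)/f_1(H)$. By (6) and (8), this ratio is within $C\omega(b)\le1$ of one. Hence $P_b\in\mathcal P$.

Under $P_b$, the variable $H$ has the same law in both arms of each stratum. The construction of Case 1, now with $H_1=H_0$, shows that $P_b$ is generated by the constant effects $(a,b)$.

The chi-square divergence of $P_b^N$ from $P^N$ is at most $\{1+C\omega(b)^2\}^N-1$. For small $c_1$, their total variation distance is therefore at most $(1-\alpha)/2$. Honesty at $P_b$ gives the claim.

The condition $\omega(b)\le c_1\delta$ holds whenever $|b|\le c\min\{\rho(\delta),\delta^{1/(J+1)}\}$. In the finitely supported case it holds whenever $|b|\le c\rho(\delta)$. Integrating the inclusion probability over these $b$, as in Pratt (1961), proves (c).

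**Proof of (d).** For the upper bound, take $P'=P$ and $D=\sigma$ in the proof of (b). For the lower bound, apply the construction of Case 1 to every $b$ with $\omega(b)\le c_1\sigma$. $\Box$

For a mediator with $K$ values and $J=2K-1$, the minimax expected length is therefore of order $\rho(\sigma+N^{-1/2})$. The constants do not depend on the strengths $s_k$. The result covers strong, weak and absent interactions and all the transitions between them, and the procedure does not need to know which case holds.

For a general bounded mediator, fix the first stage and let $j$ be the first index with $s_j>0$. If $J\ge j$, both bounds are of order $\delta^{1/j}$ as $\delta\to0$.

If every $s_k$ vanishes, then treatment shifts the distribution of the mediator by the same constant in every stratum, since bounded laws are determined by their moments. In that case $\mu=0$ in the proof of (c), and every $b$ fits the law constructed there with $\sigma=0$. Thus a constant shift is the only first stage for which confidence sets cannot be made to shrink, uniformly over outcome laws with enough bounded moments.

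The same rates govern the natural effects. By (3), the projection of $\hat C$ on the $\theta_R$ axis has expected length at most $C\{|\bar\pi|\rho(\delta)+\delta\}$. The alternatives in (c) have $a=-b\bar\pi$, so the lower bounds carry over to $\theta_R$ with the factor $|\bar\pi|$.

### 5.3 Application to a binary mediator

The mediator in PROSPECT is binary, so we may take $J=3$. Let $p_r(x)=P(M=1\mid R=r,X=x)$. Within a stratum, the variances of the mediator in the two arms differ by $\pi(1-p_0-p_1)$. When $p_0+p_1=1$, the third central moments differ by $-2\pi p_0p_1$. Theorem 2 then gives Table 1.

| First stage | Order of minimax length |
|---|---|
| $\pi(x)$ varies with $x$ | $\delta$ |
| $\pi$ constant and nonzero, with $p_0+p_1\ne1$ in some stratum | $\delta^{1/2}$ |
| $\pi$ constant, $0<\lvert\pi\rvert<1$, and $p_0+p_1=1$ in every stratum | $\delta^{1/3}$ |
| $\pi\equiv0$, or $M=R$, or $M=1-R$ | $1$ |

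*Table 1. Minimax expected length for a fixed first stage as $\delta=\sigma+N^{-1/2}\to0$. Interaction instruments apply only to the first row.*

It is necessary to allow several intervals. Consider a trial with one stratum. In the control arm, $M=0$ and $Y$ is uniform on $(0,1)$. In the treated arm, $M$ is a fair coin independent of $Y$, and $Y$ is uniform on $(0,1/2)$. The constant effects $(0,-1/2)$ and $(-1/2,1/2)$ both make $Y-\theta_RR-\theta_MM$ uniform on $(0,1)$ in each arm. Both therefore fit exactly.

## 6. Sensitivity Analysis

The function $h$ is a sensitivity analysis for (IV-A2) and (IV-A3) together. For example, $\inf_bh(\tau,b)$ is the least heterogeneity needed to explain the data with no average indirect effect.

The two conditions can also be separated. Let $h_x$ be the function $h$ computed in stratum $x$ alone. Suppose that $E(\theta_i\mid X=x)=\theta(x)$ is specified, either as a constant or by Small's linear sensitivity model. Populations can be chosen separately in each stratum. By Theorem 1, the specification is compatible with an average within-stratum variance of at most $\sigma^2$ if and only if

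$$\sum_xP(X=x)\,h_x\{\theta(x)\}\le\sigma^2.$$

This is a sharp sensitivity analysis for selection on gains.

Theorem 2 describes the worst outcome distribution, which has no confounding. We now find the exact sensitivity at laws where the confounding carries information.

Suppose that $P$ is generated by constant effects $\theta^0=(a_0,b_0)$, and let $U=Y-a_0R-b_0M$. Under (1), $U$ is the baseline outcome $Y^{(0,0)}$. Put $V=(U,X)$ and

$$\gamma(V)=E(M\mid R=1,V)-E(M\mid R=0,V).$$

Let $\lambda(V)$ be the largest value of $E\{(\Delta M)^2\mid V\}$ over all couplings of the two conditional laws of the mediator. It is attained by the antithetic coupling, which matches the $z$th quantile of one law to the $(1-z)$th quantile of the other. For square integrable $w=w(V)$ and $t=(t_R,t_M)$, define

$$\|w\|_*^2=E\{(1+\lambda)w^2\}-(Ew)^2-\{E(\gamma w)\}^2,$$

$$q(t)=\sup_w\big[2E\{w(t_R+t_M\gamma)\}-\|w\|_*^2\big].$$

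Thus $\|w\|_*^2$ is the largest value of $\operatorname{Var}(w)+\operatorname{Var}(w\Delta M)$ over the couplings. This is the quantity that appears in (4).

**Theorem 3.** Suppose that $P$ is generated by constant effects $\theta^0$, that $U$ has a density given $(R,X,M)$, and that $\gamma(V)$ is not almost surely constant. Then $q$ is a positive definite quadratic form, and $\theta^0$ has a neighborhood $\mathcal N$ with the following properties.

(a) As $\sigma\to0$, the set $\sigma^{-1}\{(\Theta_P(\sigma)\cap\mathcal N)-\theta^0\}$ converges in Hausdorff distance to the ellipse $\{t:q(t)\le1\}$.

(b) The half-width of this ellipse in the direction of the mediator effect is

$$\min\{\|w\|_*:\ Ew=0,\ E(\gamma w)=1\}=\sqrt{\mathcal I^{-1}-1},$$

where

$$\mathcal I=\min_{k\in\mathbb R}E\,\frac{(\gamma-k)^2}{1+\lambda}.$$

(c) If $P\in\mathcal P$, then with probability at least $1-\alpha$ every point of $\hat C\cap\mathcal N$ is within $C_P(\sigma+N^{-1/2})$ of $\theta^0$. The constant $C_P$ does not depend on $\sigma$ or $N$.

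Part (b) is the best value of the bound (4) available to an analyst who could interact assignment with $U$ as well as with $X$. Part (a) says that the observed data attain this value locally and that no method can improve on it.

The proof needs the following lemma. It is a one-dimensional form of a familiar fact about the quadratic Wasserstein distance (see Ambrosio, Gigli and Savaré, 2008, Chapter 8).

**Lemma 1.** Let $U$ have a density, and let $\zeta$ be square integrable with $E(\zeta\mid U)=0$. The quantile functions of $U+\varepsilon\zeta$ and $U$ differ in $L^2(0,1)$ by at most $\varepsilon\|\zeta\|_2$, and by $o(\varepsilon)$ as $\varepsilon\downarrow0$.

**Proof.** The first bound holds because the quantile coupling minimizes mean squared distance. For the same reason, replacing $\zeta$ by $\zeta'$ changes the distance by at most $\varepsilon\|\zeta-\zeta'\|_2$. By truncating and conditionally recentering, we may therefore assume that $|\zeta|\le L$.

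The quantile functions then differ pointwise by at most $\varepsilon L$. So it suffices to show that their $L^1$ distance is $o(\varepsilon)$. That distance equals $\int|F_\varepsilon-F|$, where $F_\varepsilon$ and $F$ are the two distribution functions.

Let $f$ be the density of $U$, and put

$$k(z,u)=f(u)\{P(\zeta\le z\mid U=u)-1(z\ge0)\}.$$

A change of variable gives $F_\varepsilon(y)-F(y)=\varepsilon\int k(z,y-\varepsilon z)\,dz$. Also $\int k(z,u)\,dz=-f(u)E(\zeta\mid U=u)=0$. Hence

$$\varepsilon^{-1}\int|F_\varepsilon-F|\le\int_{-L}^{L}\|k(z,\cdot-\varepsilon z)-k(z,\cdot)\|_1\,dz.$$

The right side tends to zero by continuity of translation in $L^1$ and dominated convergence. $\Box$

**Proof of Theorem 3.** Under any coupling, $|\Delta M|\le1$ and $\operatorname{sd}(\Delta M)\ge\operatorname{sd}(\gamma)>0$. Consequently

$$\operatorname{sd}(w\Delta M)\ge|Ew|\operatorname{sd}(\gamma)-\operatorname{sd}(w).$$

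It follows that $\{\operatorname{Var}(w)+\operatorname{Var}(w\Delta M)\}^{1/2}$ is a Hilbert norm equivalent to the $L^2$ norm, uniformly over couplings. The functionals $Ew$ and $E(\gamma w)$ are linearly independent. So $q(t)=t^TGt$, where $G$ is the positive definite Gram matrix of their representers for $\|\cdot\|_*$.

*Step 1: a lower bound on $h$.* Suppose that $\varepsilon\downarrow0$, $t^\varepsilon\to t$ and $h(\theta^0+\varepsilon t^\varepsilon)/\varepsilon^2\to\ell<\infty$. We show that $q(t)\le\ell$.

Take populations that attain $h$, and write $\theta_i=\theta^0+\varepsilon(t^\varepsilon+\eta)$. Then $E\eta=0$ and $E|\eta|^2\to\ell$. Put $U_r=Y^{(r)}-a_0r-b_0M^{(r)}$. Both $(U_0,X)$ and $(U_1,X)$ have the law of $V$. By (2),

$$U_1-U_0=\varepsilon e,\qquad e=t_R^\varepsilon+\eta_R+(t_M^\varepsilon+\eta_M)\Delta M,$$

and $e$ is bounded in $L^2$.

Let $w(u,x)$ be smooth and compactly supported in $u$, with antiderivative $\phi$ in $u$. Taylor expansion gives

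$$0=E\phi(U_1,X)-E\phi(U_0,X)=\varepsilon E\{w(U_0,X)e\}+O(\varepsilon^2).$$

Along a subsequence, $(X,U_0,U_1,M^{(0)},M^{(1)})$ converges in law. In the limit $U_0=U_1$, and the mediators form a coupling of their conditional laws given $V$. Thus $E(w\Delta M)\to E(\gamma w)$, and the limit of $\operatorname{Var}(w)+\operatorname{Var}(w\Delta M)$ is at most $\|w\|_*^2$. Therefore

$$|E\{w(t_R+t_M\gamma)\}|=\lim|\operatorname{Cov}(w,\eta_R)+\operatorname{Cov}(w\Delta M,\eta_M)|\le\sqrt\ell\,\|w\|_*.$$

Such functions $w$ are dense in $L^2$, so $q(t)\le\ell$.

*Step 2: an upper bound on $h$.* Fix $t$ and $\kappa\in(0,1)$. Draw $V$, and independently draw $Z\sim\text{Bernoulli}(\kappa)$. Given $V$, couple the mediators antithetically if $Z=0$ and independently if $Z=1$.

Let $q_\kappa$ be defined like $q$, using $\operatorname{Var}(w)+\operatorname{Var}(w\Delta M)$ under this coupling in place of $\|w\|_*^2$. The two squared norms differ by at most $\kappa Ew^2$. Hence $q_\kappa(t)\to q(t)$ as $\kappa\to0$.

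Let $w$ attain $q_\kappa(t)$, and define

$$\eta_R=Ew-w,\qquad \eta_M=E(w\Delta M)-w\Delta M,\qquad e=t_R+\eta_R+(t_M+\eta_M)\Delta M.$$

The first-order condition for $w$ says exactly that $E(e\mid V)=0$. It also gives $E|\eta|^2=q_\kappa(t)$.

We next split $e$ between the arms. Put

$$g=E(e\mid V,M^{(1)}),\qquad \zeta_0=-Zg/\kappa,\qquad \zeta_1=\zeta_0+e.$$

Since $Z$ is independent of $(V,M^{(1)})$, we have $E(\zeta_1\mid V,M^{(1)})=0$. On $Z=1$ the mediators are conditionally independent, and $E(g\mid V)=0$. Hence also $E(\zeta_0\mid V,M^{(0)})=0$.

Apply Lemma 1 conditionally on $(X,M^{(r)})$, and use dominated convergence. The conditional quantile coupling, with extra randomization at any atoms, gives variables $U_r$ such that

$$(X,M^{(r)},U_r)\overset{d}{=}(X,M^{(r)},U),\qquad \|U_r-U-\varepsilon\zeta_r\|_2=o(\varepsilon).$$

Put $Y^{(r)}=U_r+a_0r+b_0M^{(r)}$. This is a pairing for $P$. Let $\theta_{M_i}=b_0+\varepsilon(t_M+\eta_M)$, and define $\theta_{R_i}$ by (2). Then

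$$\theta_{R_i}=a_0+\varepsilon(t_R+\eta_R)+(U_1-U_0-\varepsilon e).$$

The last term has mean zero and $L^2$ norm $o(\varepsilon)$. So the effects have mean exactly $\theta^0+\varepsilon t$, and their total variance is $\varepsilon^2q_\kappa(t)+o(\varepsilon^2)$. Letting $\varepsilon\to0$ and then $\kappa\to0$ gives

$$\limsup_{\varepsilon\downarrow0}h(\theta^0+\varepsilon t)/\varepsilon^2\le q(t).$$

*Step 3: parts (a) and (b).* Step 1 and compactness of the unit circle give $h(\theta)\ge\{1-o(1)\}q(\theta-\theta^0)$ as $\theta\to\theta^0$. Choose $\mathcal N$ so that $h(\theta)\ge q(\theta-\theta^0)/2$ on it. The rescaled set in (a) is then bounded, and it is contained in $\{q\le1+o(1)\}$. By Step 2, it eventually contains any given finite subset of $\{q<1\}$. This proves (a).

The half-width in (b) is $\{(G^{-1})_{22}\}^{1/2}$. This is the least norm of a $w$ with $Ew=0$ and $E(\gamma w)=1$. For such a $w$ we have $\|w\|_*^2=E\{(1+\lambda)w^2\}-1$. For every real $k$,

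$$1=[E\{(\gamma-k)w\}]^2\le E\frac{(\gamma-k)^2}{1+\lambda}\cdot E\{(1+\lambda)w^2\}.$$

Take the $k$ that attains $\mathcal I$. Equality then holds for $w=(\gamma-k)/\{\mathcal I(1+\lambda)\}$, which satisfies both constraints. This proves (b).

*Step 4: part (c).* Derivatives in $u$ of smooth compactly supported functions are dense in $L^2(V)$. Indeed, the integral of a smooth compactly supported function can be cancelled by a wide bump of arbitrarily small height. We can therefore choose such functions $\phi_1,\phi_2$ for which the two vectors $(E\phi_l',E(\gamma\phi_l'))$ are linearly independent. Define

$$\Psi_l(a,b)=\sum_xP(X=x)\big[E\{\phi_l(Y-a-bM,x)\mid R=1,X=x\}-E\{\phi_l(Y-bM,x)\mid R=0,X=x\}\big].$$

Then $\Psi(\theta^0)=0$, and the gradients at $\theta^0$ are the negatives of those two vectors. After shrinking $\mathcal N$, we have $|\theta-\theta^0|\le C_P|\Psi(\theta)|$ on $\mathcal N$.

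Let $\theta\in\hat C\cap\mathcal N$, and let $P'$ be the associated law. By (5), each bracket is at most $C_P\sigma$ in modulus when computed under $P'$. After multiplication by a cutoff in $m$, the integrands are smooth and compactly supported in $(m,y)$, uniformly over $\mathcal N$. Integrating by parts in $m$ and $y$ shows that passing from $P'$ to $P$ changes each bracket by at most $C_P\,d(P',P)$. With probability at least $1-\alpha$, this distance is at most $2z_N$ for every such $P'$. This proves (c). $\Box$

The relevance condition in Theorem 3 is weaker than (IV-A1), because $\pi(X)=E\{\gamma(V)\mid X\}$. Consider a binary mediator whose log odds are additive in the stratum, $R$ and $U$, with nonzero coefficients on $R$ and on $U$. Then $\gamma$ is a nonconstant analytic function of $U$, and the theorem applies even with a single stratum. In this model the same dependence on $U$ that biases regression makes the effects locally estimable, with error of order $\sigma+N^{-1/2}$.

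## 7. Discussion

The instrumental variables approach to mediation rests on one relevance condition and two exact restrictions on effect heterogeneity. We have replaced them by a variance bound and found what can then be learned. The identified set is given by a transport problem. For discrete mediators, the attainable precision is governed by the effect of treatment on the first few moments of the mediator, and the covariate interaction is the first of these terms. Near regular constant-effects laws, the data do as well as an instrument built from the unobserved baseline outcome.

The results have limits. The bound $\sigma$ must be supplied, although the data refute values with $\sigma^2<\inf_\theta h(\theta)$. If heterogeneity is large but (IV-A1)–(IV-A3) hold, Small's estimator is consistent while our set can be wide. Without an interaction, the set can contain separated explanations of opposite sign, as Section 5.3 shows.

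Theorem 2 is sharp in order only. Its confidence set uses a conservative radius, and we have not evaluated it on trial data. For mediators with infinitely many values, the upper and lower bounds match for each fixed first stage, but we have not matched them uniformly. Theorem 3 is local. Continuous covariates can be stratified without affecting validity, but the resulting bounds need not be sharp for the original covariates.
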